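# EXPONENTIAL NOISE AMPLIFICATION IN THE COMPUTATION OF THE CANONICAL DECOMPOSITION FROM A SIMULTANEOUS GENERALIZED SCHUR FORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Lathauwer, De Moor, and Vandewalle decompose a real $(R\times R\times K)$-tensor of rank $R$ by triangularizing its slices simultaneously and recovering the factors through a least-squares back substitution. We show that, for $K\ge3$, the back substitution can amplify noise exponentially in $R$, even when the first two factor matrices are almost orthogonal. Let $\kappa\in(1,e]$ bound the product of their condition numbers. In the worst case over tensors and triangularizations, the first-order amplification grows at an exponential rate of exact order $\exp(-\pi^2/(2\log\kappa))$. For $\log\kappa=c/\log R$, it is bounded if $c<\pi^2/2$ and superpolynomial if $c>\pi^2/2$. For $K=R$ even and polynomially large $\kappa$, there are tensors for which all but a vanishing fraction of the $R!$ triangularizations give amplification $\kappa^{\Omega(\sqrt R)}$. The order $\sqrt R$ is optimal as $\kappa\to\infty$. A modified substitution has first-order amplification at most $(1+\kappa)^3$. All results concern exact arithmetic and the output before any final iterative refinement.

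**Key words.** multilinear algebra, canonical decomposition, generalized Schur decomposition, back substitution, growth factor, Toeplitz matrix

**AMS subject classifications.** 15A69, 65F35, 15B05

## 1. Introduction.

The canonical decomposition (CANDECOMP) writes a tensor as a shortest sum of rank-1 terms. When two of its factor matrices are nonsingular and the third has no collinear columns, it follows from an eigenvalue decomposition (EVD) involving two combinations of the matrix slices [9]. With noisy data one would rather use all the slices. De Lathauwer, De Moor, and Vandewalle [4] do so in two stages. They first compute a simultaneous generalized Schur decomposition (SGSD), and then obtain the factors from $R(R-1)/2$ least-squares problems in two unknowns each.

The second stage is put forward in [4] as a more general and more robust replacement for a procedure of van der Veen and Paulraj [12]. The perturbation analysis in [4] covers only the first stage, and the experiments have $R\le3$. In this paper we determine how robust the complete method can be as $R$ grows. An example shows what can happen.

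*Example* 1. Let $R=K=2m+1$ with $m\ge2$. Let $\mathbf S$ be the $(m\times m)$ upper shift matrix, and put

$$\mathbf N=\mathbf S\otimes\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\qquad \mathbf U^{(1)}=\mathbf I,\qquad \mathbf U^{(2)T}=1\oplus(\mathbf I+3\mathbf N).$$

Let the third factor matrix have Gram matrix $1\oplus(\mathbf I+(\mathbf N+\mathbf N^T)/3)$. Since $\mathbf N^2=\mathbf 0$ and $\|\mathbf N\|=2$, the three condition numbers are $1$, $(3+\sqrt{10})^2<38$, and $\sqrt5$. There is a perturbation of norm $2^{2-R/2}$ that leaves all slices upper triangular, so that the SGSD needs no computation, but turns two columns of the computed $\mathbf U^{(1)}$ through $45^\circ$. This is verified in section 4.

Section 2 specifies the algorithm and reviews earlier work, and section 3 derives its first-order behavior. Sections 4 and 5 give matching lower and upper bounds for nearly orthogonal factors. Section 6 examines the order in which the SGSD lists the rank-1 terms. Section 7 describes a stable variant.

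Let $\kappa$ be the product of the condition numbers of the first two factor matrices. Our results on the first-order noise amplification are as follows.

- For $K\ge3$ and $\log\kappa\le\ell\le1$, its worst-case value lies between $\frac1{30}e^{2(R-1)\phi}$ and $\frac{62}{\ell}e^{62(R-1)\phi}$, where $\phi=e^{-\pi^2/(2\ell)}$. This gives a sharp threshold at $\ell\log R=\pi^2/2$.
- The lower bound persists when the SGSD is solved to global optimality. On the same tensors, a suitable single EVD amplifies noise by only $O(R)$.
- For fixed even $R=K$ and $\kappa\to\infty$, the worst-case exponent of $\kappa$ is of order $R$ for the worst ordering, of order $\sqrt R$ on average over the orderings, and at most $5$ for the best ordering.
- Solving for a whole row at a time gives the bound $(1+\kappa)^3$ for every ordering.

We write vectors as italic capitals, matrices in bold, and tensors in calligraphic letters. Tensors carry the Frobenius norm, and matrices and operators the spectral norm unless marked by $F$. A tensor $\mathcal T\in\mathbb R^{R\times R\times K}$ is viewed as an $(R\times R)$ array of *fibers* $T_{ij}\in\mathbb R^K$. The product $\mathbf A\mathcal T\mathbf B$ is taken slice by slice, as are the strictly lower part $\operatorname{lows}$, the upper part $\operatorname{upp}$, and the diagonal part $\operatorname{diag}$. The symbols $\circ$ and $*$ denote the outer and the entrywise product.

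## 2. The algorithm and its amplification factor.

We consider decompositions

$$\mathcal A=\sum_{r=1}^R U^{(1)}_r\circ U^{(2)}_r\circ D_r\in\mathbb R^{R\times R\times K}\tag{2.1}$$

under the assumptions of [4]:

(i) $\mathbf U^{(1)}$ is nonsingular;

(ii) $\mathbf U^{(2)}$ is nonsingular;

(iii) any two of the vectors $D_r$ are linearly independent.

We put $\kappa=\kappa_1\kappa_2$, where $\kappa_n$ is the condition number of $\mathbf U^{(n)}$. The upper bounds below hold for any scaling of the columns.

Algorithm 1 is the method of [4, sections 5 and 8], applied to the slices of a noisy tensor. An orthogonal recombination of the slices gives the same result. We omit the optional final step of [4], in which the output initializes a nonlinear least-squares iteration.

**Algorithm 1.** Input: $\mathcal V=\mathcal A+\mathcal E$.

1. Find orthogonal $\mathbf Q,\mathbf Z$ that (locally) minimize $h=\|\operatorname{lows}(\mathbf Q\mathcal V\mathbf Z)\|^2$. Put $\mathcal S=\mathbf Q\mathcal V\mathbf Z$.
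2. Build unit upper triangular matrices $\mathbf R',\mathbf R''$. For $i=R-1,\dots,1$ and $j=i+1,\dots,R$, choose $r'_{ij},r''_{ij}$ to minimize
$$\Big\|S_{ij}-\sum_{i<p<j}r'_{ip}r''_{pj}S_{pp}-r'_{ij}S_{jj}-r''_{ij}S_{ii}\Big\|.$$
3. Put $\hat{\mathbf U}^{(1)}=\mathbf Q^T\mathbf R'$ and $\hat{\mathbf U}^{(2)}=\mathbf Z\mathbf R''^T$. Fit the third factor to $\mathcal V$ by linear least squares, and call the resulting tensor $\hat{\mathcal A}$.

By Lemma 3.1 below, step 1 has a smooth branch of solutions near $\mathcal V=\mathcal A$ for each ordering $\rho$ of the terms in (2.1).

DEFINITION 2.1. *Let $\mathsf J_\rho$ be the derivative of $\mathcal V\mapsto\hat{\mathcal A}$ at $\mathcal A$ along the branch $\rho$. The amplification factor is $\Gamma_\rho=\|\mathsf J_\rho\|$. Its supremum over all orderings and all decompositions satisfying (i)–(iii) with $\log\kappa\le\ell$ is denoted by $\Gamma^*(R,K,\ell)$.*

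Multiples of $\mathcal A$ are reproduced exactly, so $\Gamma_\rho\ge1$. The derivative of the locally optimal rank-$R$ fit is an orthogonal projector. Hence any excess of $\Gamma_\rho$ over $1$ is due to the algorithm and not to the conditioning of the problem.

The closest earlier result is that of Beltrán, Breiding, and Vannieuwenhoven [1], who prove that algorithms based on a reduction to one matrix pencil are unstable. Their mechanism is the loss of conditioning when all but two slices are discarded, which does not occur in Algorithm 1. Colombo and Vlassis [3] bound the first-order errors of a joint triangularizer and of the resulting diagonal entries. The methods of [12, 6] avoid step 2 by inverting the third factor matrix, which for third-order tensors requires $K\ge R$. We know of no earlier lower or upper bound for step 2.

Some of our tools have classical precedents. A triangular Toeplitz matrix whose symbol vanishes in the unit disc has an exponentially large inverse; see [11]. Logarithmic losses in the dimension occur for the skew part of a triangular matrix [8] and in Cholesky perturbation theory [5], and Lemma 5.1 is a nonlinear estimate of the same kind. Random reordering has been used to control triangular parts in relaxation methods [10].

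## 3. First-order perturbation analysis.

Fix an ordering and number the terms accordingly. Write $\mathbf U^{(1)}=\mathbf Q_0^T\mathbf A$ and $\mathbf U^{(2)T}=\mathbf B\mathbf Z_0^T$, with $\mathbf Q_0,\mathbf Z_0$ orthogonal and $\mathbf A,\mathbf B$ upper triangular with positive diagonal. We express all tensors in the coordinates given by $\mathbf Q_0,\mathbf Z_0$. Then $\mathcal A=\mathbf A\mathcal D\mathbf B$, where $\mathcal D$ is diagonal with fibers $D_r$. Define

$$\mathsf F\mathcal T=\mathbf A\mathcal T\mathbf B,\qquad \sigma=\sigma_{\min}(\mathbf A)\,\sigma_{\min}(\mathbf B).$$

The singular values of $\mathsf F$ lie in $[\sigma,\kappa\sigma]$. Both $\mathsf F$ and $\mathsf F^{-1}$ preserve upper triangularity. For strictly lower triangular $\mathcal T$ this gives $\mathcal T=\operatorname{lows}\mathsf F^{-1}\operatorname{lows}\mathsf F\mathcal T$, whence

$$\|\operatorname{lows}\mathsf F\mathcal T\|\ge\sigma\|\mathcal T\|.\tag{3.1}$$

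Let $\mathbb T$ be the space of tensors with $T_{ij}\in\operatorname{span}(D_i,D_j)$ for $i\ne j$. It consists of the tensors $\mathbf X\mathcal D+\mathcal D\mathbf Y+\mathcal D'$ with $\mathcal D'$ diagonal. Thus $\mathsf F\mathbb T$ is the space of first-order variations of (2.1). Let $\mathbb T_-$, $\mathbb T_0$, and $\mathbb T_+\supset\mathbb T_0$ be the strictly lower, diagonal, and upper parts of $\mathbb T$. Let $\Pi$ and $\mathsf P$ be the orthogonal projectors onto $\mathbb T_+$ and $\mathsf F\mathbb T_0$. The central object is the compression

$$\mathsf C=\Pi\mathsf F|_{\mathbb T_+}.$$

When the fibers are sorted by $j-i$, this operator is block triangular with diagonal blocks $a_{ii}b_{jj}\mathbf I$, so it is invertible.

LEMMA 3.1. *Up to signs, the zeros of $h$ for $\mathcal V=\mathcal A$ are the $R!$ pairs $(\mathbf Q_0,\mathbf Z_0)$. For $\mathcal V$ near $\mathcal A$, each continues to a unique nearby local minimizer, which is smooth in $\mathcal V$. Every global minimizer is one of these.*

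*Proof.* By (iii), generic combinations $\mathbf V,\mathbf V'$ of the slices of $\mathcal A$ give a matrix $\mathbf V'\mathbf V^{-1}$ with distinct eigenvalues and eigenvectors $U^{(1)}_r$. If $h=0$, then $\mathbf Q$ triangularizes this matrix. Hence $\mathbf Q=\mathbf Q_0$ up to signs, for some ordering. Triangularity of $\mathbf Q\mathbf V\mathbf Z$ then determines $\mathbf Z$ up to signs. The signs do not affect $\hat{\mathcal A}$.

Infinitesimal rotations with skew-symmetric generators $\boldsymbol\Omega,\boldsymbol\Lambda$ change $\mathbf A\mathcal D\mathbf B$ by $\mathsf F(\mathbf X\mathcal D+\mathcal D\mathbf Y)$, where $\mathbf X=\mathbf A^{-1}\boldsymbol\Omega\mathbf A$ and $\mathbf Y=\mathbf B\boldsymbol\Lambda\mathbf B^{-1}$. The maps $\boldsymbol\Omega\mapsto\operatorname{lows}\mathbf X$ and $\boldsymbol\Lambda\mapsto\operatorname{lows}\mathbf Y$ are bijective. By (iii), $\operatorname{lows}(\mathbf X\mathcal D+\mathcal D\mathbf Y)$ therefore ranges bijectively over $\mathbb T_-$.

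By (3.1), the derivative of the residual of step 1 is injective, with range $\operatorname{lows}\mathsf F\mathbb T_-$. The Hessian of $h$ is thus positive definite. The implicit function theorem and compactness complete the proof. □

THEOREM 3.2. *Let $\mathcal T_-\in\mathbb T_-$ minimize $\|\operatorname{lows}(\mathcal E-\mathsf F\mathcal T_-)\|$, and put $\mathcal T_+=\mathsf C^{-1}\Pi(\mathcal E-\mathsf F\mathcal T_-)$. Then*

$$\mathsf J_\rho\mathcal E=\mathsf P\mathcal E+(\mathsf I-\mathsf P)\mathsf F(\mathcal T_-+\mathcal T_+).\tag{3.2}$$

*Moreover, $\sigma\|\mathcal T_-\|\le\|\mathcal E\|$ and*

$$\Gamma_\rho\le4\kappa^2\sigma\|\mathsf C^{-1}\|.\tag{3.3}$$

*Proof.* Let $\tilde{\mathcal A}=\sum_r\hat U^{(1)}_r\circ\hat U^{(2)}_r\circ S_{rr}$. Without noise it equals $\mathcal A$, and its variation is $\mathsf F\mathcal T$ for some $\mathcal T\in\mathbb T$. The residual $\mathbf Q(\mathcal V-\tilde{\mathcal A})\mathbf Z$ vanishes without noise, so its variation is $\mathcal E-\mathsf F\mathcal T$.

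The strictly lower part of this residual is $\operatorname{lows}\mathcal S$. The normal equations of step 1 make its variation orthogonal to $\operatorname{lows}\mathsf F\mathbb T_-$. Hence $\operatorname{lows}\mathcal T=\mathcal T_-$, and $\operatorname{lows}\mathsf F\mathcal T_-$ is an orthogonal projection of $\mathcal E$. Now (3.1) bounds $\mathcal T_-$.

The diagonal of the residual is zero, and step 2 makes its fiber $(i,j)$, $i<j$, orthogonal to $S_{ii}$ and $S_{jj}$. Hence $\Pi(\mathcal E-\mathsf F\mathcal T)=0$, that is, $\operatorname{upp}\mathcal T=\mathcal T_+$. Step 3 adds $\mathsf P(\mathcal E-\mathsf F\mathcal T)$ to the variation, which proves (3.2).

Put $\gamma=\sigma\|\mathsf C^{-1}\|$. Then $\kappa\gamma\ge1$, and
$$\Gamma_\rho\le1+\kappa+\kappa\gamma(1+\kappa)=(1+\kappa)(1+\kappa\gamma)\le4\kappa^2\gamma.\qquad\square$$

For $K=2$ the space $\mathbb T$ contains every tensor and $\Gamma_\rho=1$. For $K\ge3$, a compression of the well-conditioned operator $\mathsf F$ may be almost singular.

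## 4. Lower bounds.

### 4.1. Reduction to an entrywise product.

LEMMA 4.1. *Let $\mathbf U^{(1)}=\mathbf I$, and let the $D_r$ be unit vectors with Gram matrix $\mathbf G$. Suppose that, in the ordering $\rho$, some $D_i$ is orthogonal to all $D_j$ with $j>i$. Let $\mathbf H$ be the principal submatrix of $\mathbf B*\mathbf G$ on the indices $j>i$. Add $e_jD_j$ to the fibers $(i,j)$, $j>i$, and put $E=(e_j)_{j>i}$.*

*Then $h(\mathbf Q_0,\mathbf Z_0)=0$, and step 2 returns $\mathbf R'=\mathbf I$ except for*

$$(r'_{ij})_{j>i}=E^T\mathbf H^{-1}.\tag{4.1}$$

*This holds for $E$ of any size. Furthermore, $\Gamma_\rho\ge\sigma\|\mathbf H^{-1}\|$.*

*Proof.* Here $\mathbf A=\mathbf I$, and the unperturbed fibers are $b_{pj}D_p$. In every row $p\ne i$, induction on $j$ gives $r'_{pj}=0$ and $r''_{pj}=b_{pj}/b_{pp}$ for $j>p$. In row $i$, the vector

$$b_{ij}D_i+e_jD_j-\sum_{i<p<j}r'_{ip}b_{pj}D_p$$

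is fitted by the orthogonal vectors $b_{jj}D_j$ and $b_{ii}D_i$. This gives $r''_{ij}=b_{ij}/b_{ii}$ and $\sum_{i<p\le j}r'_{ip}b_{pj}g_{pj}=e_j$, which is (4.1).

The tensor $\mathcal T$ in the proof of Theorem 3.2 therefore has fibers $r'_{ij}D_j$, $j>i$, and is zero elsewhere. Since its diagonal vanishes, (3.2) yields

$$\|\mathsf J_\rho\mathcal E\|\ge\min_{\mathcal T_0\in\mathbb T_0}\|\mathsf F(\mathcal T-\mathcal T_0)\|\ge\sigma\|\mathcal T\|=\sigma\|E^T\mathbf H^{-1}\|.$$

Finally, $\|\mathcal E\|=\|E\|$. □

In Example 1 we take $i=1$ and find $\mathbf H=\mathbf I+\mathbf S\otimes\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$. For $E^T=\epsilon(1,1,0,\dots,0)/\sqrt2$, the last two entries of (4.1) have modulus $2^{m-3/2}\epsilon$. This equals $1$ when $\epsilon=2^{2-R/2}$, as claimed.

One might hope that global minimization of $h$ would select a better ordering. The next result rules this out.

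PROPOSITION 4.2. *Let $K\ge3$. Almost every $\mathcal E$ that is upper triangular for $\rho$ has a neighborhood in $\mathbb R^{R\times R\times K}$ with the following property. For each $\mathcal E'$ in it and all small $\epsilon>0$, only the branch $\rho$ minimizes $h$ globally for $\mathcal A+\epsilon\mathcal E'$.*

*Proof.* On a branch $\rho'$ we have $h=\epsilon^2d_{\rho'}(\mathcal E')^2+O(\epsilon^3)$, where $d_{\rho'}$ is the minimum in Theorem 3.2. The tensor $\bar{\mathcal E}=\mathsf F^{-1}\mathcal E$ depends on the ordering only through the numbering of its fibers. We have $d_{\rho'}(\mathcal E)=0$ exactly when $\bar E_{rs}\in\operatorname{span}(D_r,D_s)$ whenever $\rho'$ puts $r$ after $s$.

Number the terms according to $\rho$. For almost every upper triangular $\mathcal E$, we have $\bar E_{i,i+1}\notin\operatorname{span}(D_i,D_{i+1})$ for all $i$. Every $\rho'\ne\rho$ puts some $i$ after $i+1$, so $0=d_\rho(\mathcal E)<d_{\rho'}(\mathcal E)$. The inequalities $d_\rho<d_{\rho'}$ persist near $\mathcal E$. □

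All lower bounds in this paper come from upper triangular noise. They are therefore approached, on open cones of perturbations, by the globally optimal SGSD. On a fixed branch, special noise is not needed either: white noise is amplified by at least $\Gamma_\rho/(R\sqrt K)$ in root mean square.

### 4.2. Nearly orthogonal factors.

THEOREM 4.3. *Let $R,K\ge3$, $0<\ell\le1$, and $\phi=e^{-\pi^2/(2\ell)}$. Then*

$$\Gamma^*(R,K,\ell)\ge\tfrac1{30}\,e^{2(R-1)\phi}.$$

*The bound holds for a tensor with $\mathbf U^{(1)}=\mathbf I$ whose vectors $D_r$ span lines at mutual angles of at least $\pi/R$.*

*Proof.* Put $n=R-1$ and let $m$ be the odd element of $\{n,n+1\}$. Put $\eta=\pi/(2m)$ and $\theta=\pi/2-\eta$. Take

$$D_1=(0,0,1)^T,\qquad D_{1+p}=(\cos p\theta,\ \sin p\theta,\ 0)^T\quad(1\le p\le n),$$

padded with zeros if $K>3$. Since $\theta=\frac{m-1}2\cdot\frac\pi m$ and $\frac{m-1}2$ is prime to $m$, the lines are at least $\pi/m$ apart.

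For a bounded analytic function $f=\sum f_kz^k$ on the unit disc, let $\mathbf T_n(f)$ be the upper triangular Toeplitz matrix with entries $f_{j-p}$. The map $\mathbf T_n$ is multiplicative, and $\|\mathbf T_n(f)\|\le\sup|f|$, also for $n=\infty$. Take

$$\mathbf U^{(2)T}=\mathbf B=1\oplus\mathbf T_n(b),\qquad b(z)=\exp\Big(\frac{2\ell}\pi\arctan z\Big).$$

As $|\operatorname{Re}\arctan z|<\pi/4$, both $|b|$ and $1/|b|$ are at most $e^{\ell/2}$. Hence $\log\kappa\le\ell$ and $\sigma\ge e^{-\ell/2}$. Lemma 4.1 applies with $i=1$ and

$$\mathbf H=\mathbf T_n(f),\qquad f(z)=\tfrac12\big(b(ze^{\mathrm i\theta})+b(ze^{-\mathrm i\theta})\big).$$

Although $b$ has almost constant modulus, $f$ can vanish in the disc. For $0<y<1$ we have $f(y)=\operatorname{Re}b(ye^{\mathrm i\theta})$ and

$$\arg b(ye^{\mathrm i\theta})=\frac\ell\pi\operatorname{artanh}\frac{2y\cos\eta}{1+y^2}.$$

Write $y=(1-q)/(1+q)$ and $\tau=\tan(\eta/2)\le1/n$. The argument equals $\pi/2$ when

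$$\frac{1-q^2}{1+q^2}\cdot\frac{1-\tau^2}{1+\tau^2}=\frac{1-\phi^2}{1+\phi^2},\qquad\text{that is,}\qquad q^2=\frac{\phi^2-\tau^2}{1-\phi^2\tau^2}.$$

If $\phi\le\tau$, the theorem follows from $\Gamma_\rho\ge1$. Otherwise $f$ has a zero $y\in(0,1)$ with $q\ge\phi-\tau$, so that $y^{-n}\ge e^{2nq}\ge e^{2n\phi-2}$.

The infinite matrix $\mathbf T_\infty(f)$ annihilates $(1,y,y^2,\dots)^T$. Split this vector into its first $n$ entries $Y$ and the remainder $Y'$. Then $\|\mathbf HY\|\le e^{\ell/2}\|Y'\|$, while $\|Y\|^2/\|Y'\|^2=y^{-2n}-1$. Lemma 4.1 gives $e^{2\ell}\Gamma_\rho^2\ge y^{-2n}-1$. Adding $e^{2\ell}\Gamma_\rho^2\ge1$, we obtain

$$\Gamma_\rho\ge\frac{y^{-n}}{\sqrt2\,e^{\ell}}\ge\frac{e^{2n\phi}}{\sqrt2\,e^3}\ge\frac{e^{2n\phi}}{30}.\qquad\square$$

*Remark* 2. A single EVD handles this tensor well. From its slices $\mathbf V_k$, form $\mathbf V_1+\cos\eta\,\mathbf V_3$ and $\mathbf V_2+\sin\eta\,\mathbf V_3$. The $D_r$ become unit vectors $D'_r\in\mathbb R^2$ whose lines are at least $\eta$ apart. Let $\mathcal E'$ be the corresponding noise. The variations $\mathbf A\mathbf X$ and $\mathbf Y\mathbf B$ of the factors satisfy $x_{ij}D_j'+y_{ij}D_i'=(\mathsf F^{-1}\mathcal E')_{ij}$ for $i\ne j$. Up to scaling, the first-order factor errors are therefore $O(R)\|\mathcal E\|$. For fixed $\ell$, those in (4.1) are exponentially larger.

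## 5. A matching upper bound.

A compression of an operator is well conditioned if the operator itself is, and if it turns no vector through nearly a right angle. We bound this angle for a damped version of $\mathsf F$.

LEMMA 5.1. *Let $0<\ell\le1$. Let $\mathbf F(z)$ be a square matrix function that is analytic in the unit disc, real for real $z$, and has all its singular values in $[e^{-\ell/2},e^{\ell/2}]$. Let $\mathbf F(0)$ be symmetric positive definite. For $0\le r<1$ and real $X\ne0$, the angle between $X$ and $\mathbf F(r)X$ is at most*

$$\psi(r)=\frac\ell2+\frac2\pi\sinh\frac\ell2\,\log\frac{1+r}{1-r}.$$

*Proof.* Let $\mathbf F(s)=\mathbf W(s)\mathbf P(s)$ be the polar decomposition for real $s$, so that $\mathbf W(0)=\mathbf I$. Fix $s$, and put $\boldsymbol\Omega=\mathbf W^T\mathbf W'$ and $\mathbf M(z)=\mathbf W(s)^T\mathbf F(z)$. Then $\boldsymbol\Omega$ is skew-symmetric, and at $z=s$,

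$$\mathbf M=\mathbf P,\qquad\mathbf M'-\mathbf M'^T=\boldsymbol\Omega\mathbf P+\mathbf P\boldsymbol\Omega.$$

Choose a complex unit vector $Y$ with $\boldsymbol\Omega Y=\mathrm i\|\boldsymbol\Omega\|Y$, and consider the analytic function

$$u(z)=Y^H\big(\mathbf M(z)-\mathbf M(z)^{-1}\big)Y.$$

Its real part is unchanged if $\mathbf M^{-1}$ is replaced by $\mathbf M^{-H}$. The singular value decomposition shows that $\|\mathbf M-\mathbf M^{-H}\|\le\delta$, where $\delta=2\sinh(\ell/2)$. Thus $u$ maps the disc into the strip $|\operatorname{Re}u|\le\delta$. The Schwarz–Pick lemma for a strip gives

$$|u'(s)|\le\frac{4\delta}{\pi(1-s^2)}.$$

On the other hand, $u'(s)=Y^H(\mathbf M'+\mathbf P^{-1}\mathbf M'\mathbf P^{-1})Y$. Writing $\mathbf L=\mathbf P+\mathbf P^{-1}$, we find

$$\operatorname{Im}u'(s)=\frac1{2\mathrm i}Y^H(\boldsymbol\Omega\mathbf L+\mathbf L\boldsymbol\Omega)Y=\|\boldsymbol\Omega\|\,Y^H\mathbf LY\ge2\|\boldsymbol\Omega\|.$$

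Hence $\|\mathbf W'(s)\|\le2\delta/(\pi(1-s^2))$. By integration, $\mathbf W(r)$ turns no vector through more than $\psi(r)-\ell/2$. By the Kantorovich inequality, the cosine of the angle between $X$ and $\mathbf P(r)X$ is at least $1/\cosh(\ell/2)\ge\cos(\ell/2)$. Adding the two angles proves the lemma. □

THEOREM 5.2. *Let $0<\ell\le1$ and $\phi=e^{-\pi^2/(2\ell)}$. For all $R,K\ge2$,*

$$\Gamma^*(R,K,\ell)\le\frac{62}\ell\,e^{62(R-1)\phi}.$$

*Proof.* Move a common scalar between $\mathbf A$ and $\mathcal D$ so that $\sigma=e^{-\ell/2}$. Let $\mathbf A(z)$ be the upper triangular matrix with entries $a_{ij}z^{j-i}$, and define $\mathbf B(z)$ likewise. These matrices and their inverses are polynomials in $z$. For $|z|=1$, $\mathbf A(z)$ and $\mathbf B(z)$ are unitarily similar to $\mathbf A$ and $\mathbf B$. By the maximum principle, $\mathsf F(z)\mathcal T=\mathbf A(z)\mathcal T\mathbf B(z)$ satisfies the hypotheses of Lemma 5.1.

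For $0<r<1$, let $\Delta$ multiply fiber $(i,j)$ by $r^{j-i}$. It commutes with $\Pi$ and has condition number $r^{-(R-1)}$ on $\mathbb T_+$. Also $\Delta\mathsf C\Delta^{-1}=\Pi\mathsf F(r)|_{\mathbb T_+}$. If $\psi(r)<\pi/2$, then

$$\langle\Pi\mathsf F(r)\mathcal T,\mathcal T\rangle\ge\sigma\cos\psi(r)\,\|\mathcal T\|^2\qquad(\mathcal T\in\mathbb T_+).$$

With (3.3), this gives

$$\Gamma_\rho\le\frac{4e^{2\ell}\,r^{-(R-1)}}{\cos\psi(r)}.\tag{5.1}$$

Choose $r$ such that $\psi(r)=\pi/2-\ell/2$, and put $q=(1-r)/(1+r)$. Using $x/\sinh x\ge1-x^2/6$, we get

$$\log\frac1q=\frac{\pi(\pi/2-\ell)}{2\sinh(\ell/2)}\ge\frac{\pi^2}{2\ell}-\pi-\frac{\pi^2}{48}.$$

Therefore $q\le29\phi<0.21$ and $\log(1/r)\le2q/(1-q^2)\le62\phi$. Finally, $4e^2/\sin(\ell/2)\le62/\ell$. □

COROLLARY 5.3. *Let $K\ge3$, fix $c>0$, and put $\ell=c/\log R$. As $R\to\infty$,*

$$\Gamma^*(R,K,\ell)=\begin{cases}O(1),&c<\pi^2/2,\\ O(\log R),&c=\pi^2/2,\\ \exp\Theta\big(R^{1-\pi^2/(2c)}\big),&c>\pi^2/2.\end{cases}$$

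*Proof.* We have $\phi=R^{-\pi^2/(2c)}$, so the last two cases follow from Theorems 4.3 and 5.2. In the first case take $r=1-1/R$ in (5.1). Then $r^{-(R-1)}\le e$ and $\psi(r)\to c/\pi<\pi/2$. □

## 6. The influence of the ordering.

So far we have considered the worst of the $R!$ branches. We now show that, for larger $\kappa$, nearly all of them can be bad. We then bound how bad they can be.

### 6.1. A tensor for which most orderings fail.

THEOREM 6.1. *Let $R=K\ge32$ be even, $k=\lfloor\sqrt{R/32}\rfloor$, and $\kappa_0\ge81R^5$. There is a decomposition (2.1) with $\mathbf U^{(1)}=\mathbf I$, $\kappa\le\kappa_0$, and a third factor matrix of condition number less than $2$, such that*

(a) *$\Gamma_\rho\ge\frac13\kappa_0^{R/4-1}$ for some ordering;*

(b) *$\Gamma_\rho\ge\frac13\kappa_0^{k/4-1}$ for a fraction at least $1-e^{-3k}$ of the orderings.*

*Proof.* Put $\mu=\kappa_0/\sqrt{18R}$. Group the terms into $R/2$ pairs, each with a *leader* and a *follower*. Let $X$ and $Y_l,Z_l$ $(1\le l\le R/2)$ be orthonormal vectors. Assign to the leader and follower of pair $l$ the vectors

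$$X+Y_l\qquad\text{and}\qquad X+Y_l+(X+Z_l)/\mu.$$

Written in an orthonormal basis of their span, these vectors are the columns of $\mathbf U^{(2)}$. Each has squared norm at most $6$. A combination with leader coefficients $\alpha_l$ and follower coefficients $\beta_l$ has squared norm at least

$$\sum_l\big((\alpha_l+\beta_l)^2+\beta_l^2/\mu^2\big)\ge\frac1{3\mu^2}\sum_l(\alpha_l^2+\beta_l^2).$$

Thus $\sigma\ge1/(\sqrt3\mu)$ and $\kappa\le\kappa_0$. Let $\mathbf G$ have unit diagonal, entries $-1/R$ between distinct followers, and zeros elsewhere. Its spectrum lies in $[1/2,3/2]$, and we take vectors $D_r$ with this Gram matrix.

Fix an ordering and followers at positions $p<j$. Let $\perp$ denote the component orthogonal to the columns after position $j$. Then

$$\frac{b_{pj}}{b_{jj}}=\frac{\langle U_p^{(2)\perp},U_j^{(2)\perp}\rangle}{\|U_j^{(2)\perp}\|^2},\qquad b_{jj}=\|U_j^{(2)\perp}\|.$$

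Consider the follower of a pair $l$, at a position not after $j$. Its $\perp$-component is $(X^\perp+Z_l)/\mu$ if its leader comes after $j$, and $(1+1/\mu)X^\perp+Y_l+Z_l/\mu$ otherwise. In either case the part not involving $X^\perp$ is orthogonal to $X^\perp$ and to the corresponding part of any other pair.

The vector $X-\sum_l(Y_l+Z_l)$ is orthogonal to all columns, so $v=\|X^\perp\|^2$ lies in $[1/(R+1),1]$. It follows that $b_{pj}>0$. If the leader of $p$ precedes $j$ and the leader of $j$ comes after $j$, then

$$\frac{b_{pj}}{b_{jj}}=\frac{(\mu+1)v}{1+v}\ge\frac\mu{2R}.\tag{6.1}$$

Also, $b_{jj}\le\sqrt2/\mu$ for every follower $j$ that precedes its leader.

Suppose that $t\ge2$ of the pairs span disjoint intervals of positions, each with the follower first. Let their followers be at $p_1<\dots<p_t$. Apply Lemma 4.1 with $i$ the position of the leader of $p_1$. We have $\mathbf H=(\mathbf I-\mathbf N)\operatorname{diag}(b_{jj})$, where $n_{pj}=b_{pj}/(Rb_{jj})$ for followers $p<j$ and $n_{pj}=0$ otherwise. Since $\mathbf N$ is nonnegative, there is no cancellation in $\sum_s\mathbf N^s$. Keeping only the path $p_2,\dots,p_t$ and using (6.1), we obtain

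$$\Gamma_\rho\ge\sigma(\mathbf H^{-1})_{p_2p_t}\ge\frac1{\sqrt6}\Big(\frac\mu{2R^2}\Big)^{t-2}\ge\frac13\kappa_0^{t/2-1}.$$

The resulting bound is trivial for $t<2$. Taking $t=R/2$ proves (a).

For (b), we count disjoint random intervals. The order $\sqrt R$ of this count is known [7], and a short argument suffices here. Generate the ordering from independent uniform points of $[0,1]$, and cut $[0,1]$ into $k$ equal cells. Call a cell occupied if it contains both members of some pair, follower first. A given pair occupies a given cell with probability $1/(2k^2)$. The probability that at least $k/2$ cells are unoccupied is therefore at most

$$2^k\Big(1-\frac1{4k}\Big)^{R/2}\le2^ke^{-4k}\le e^{-3k}.$$

Outside this event we may take $t>k/2$. □

### 6.2. Upper bounds for the worst, average, and best ordering.

Let $\mathbf M$ be an upper triangular $(R\times R)$ matrix with positive diagonal. The distance from its $j$th column to the span of its first $p-1$ columns is $s_{pj}=(\sum_{q=p}^jm_{qj}^2)^{1/2}$. Define

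$$w(\mathbf M)=\max_{p_0<\dots<p_k}\ \sum_{t=1}^k\log\frac{s_{p_{t-1}p_t}}{m_{p_tp_t}},\tag{6.2}$$

where the chains may have any length $k\ge0$.

LEMMA 6.2. *Put $w=w(\mathbf M)$ and $n_{pj}=|m_{pj}|/m_{jj}$. There are $y_1,\dots,y_R>0$ with*

$$\sum_{p<j}y_pn_{pj}\le\tfrac14y_j\quad\text{for all }j,\qquad\frac{\max y_p}{\min y_p}\le e^{w+6\sqrt{Rw}}.$$

*Proof.* If $w=0$, then $\mathbf M$ is diagonal and we take $y_p=1$. Otherwise let $\lambda_j\in[0,w]$ be the maximum in (6.2) over chains ending at $j$. Put

$$\tau=\sqrt{8w/R},\qquad\beta=1+8/\tau,\qquad y_p=e^{\tau p+\beta\lambda_p}.$$

The second claim follows from $\tau R+\beta w=w+2\sqrt{8Rw}$.

Fix $j$ and put $u_p=s_{pj}^2/m_{jj}^2$. Then $u_j=1$ and $u_p-u_{p+1}=n_{pj}^2$. Extending a chain from $p$ to $j$ shows that $\lambda_j-\lambda_p\ge\frac12\log u_p$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_{p<j}\frac{y_p}{y_j}n_{pj}\Big)^2\le\sum_{p<j}e^{-2\tau(j-p)}\sum_{p<j}\frac{u_p-u_{p+1}}{u_p^\beta}\le\frac1{2\tau}\int_1^\infty\frac{du}{u^\beta}=\frac1{16}.\qquad\square$$

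THEOREM 6.3. *Assume (i)–(iii), and put $\ell=\log\kappa$ and $w_\rho=w(\mathbf A)+w(\mathbf B^{-1})$. Then*

$$\Gamma_\rho\le8R\kappa^3\exp\big(w_\rho+9\sqrt{Rw_\rho}\big).\tag{6.3}$$

*Moreover:*

(a) *$w_\rho\le R\ell$ for every ordering;*

(b) *the mean of $w_\rho$ over all orderings is at most $2\sqrt R\,\ell$;*

(c) *$w_\rho\le2\ell$ for some ordering.*

*Proof.* Write $\bar{\mathbf B}=\mathbf B^{-1}$ and let $\mathsf C\mathcal T=\mathcal E$. Then $\mathbf A\mathcal T\mathbf B=\mathcal E+\mathcal W$, with $W_{ij}\perp T_{ij}$ for all $i,j$. Consequently $v_{ij}=\|a_{ii}b_{jj}T_{ij}-W_{ij}\|$ dominates both $a_{ii}b_{jj}\|T_{ij}\|$ and $\|W_{ij}\|$. Multiplying fiber $(i,j)$ of $\mathbf A\mathcal T-\mathcal W\bar{\mathbf B}=\mathcal E\bar{\mathbf B}$ by $b_{jj}$ gives

$$v_{ij}\le\sum_{p>i}\frac{|a_{ip}|}{a_{pp}}v_{pj}+\sum_{p<j}v_{ip}\frac{|\bar b_{pj}|}{\bar b_{jj}}+f_{ij},\qquad f_{ij}=b_{jj}\|(\mathcal E\bar{\mathbf B})_{ij}\|.$$

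Let $y_p$ and $z_p$ be the weights of Lemma 6.2 for $\mathbf A$ and $\bar{\mathbf B}$, and put $\nu(v)=\max_jz_j^{-1}\sum_iy_iv_{ij}$. Each of the two sums contributes at most $\nu(v)/4$, so $\nu(v)\le2\nu(f)$. Returning to Frobenius norms, and using $\|f\|_F\le\kappa\|\mathcal E\|$, we get

$$\sigma\|\mathcal T\|\le\|v\|_F\le2R\,\frac{\max y_p}{\min y_p}\,\frac{\max z_p}{\min z_p}\,\kappa\|\mathcal E\|.$$

Lemma 6.2 and (3.3) now give (6.3).

The matrices $\mathbf A$ and $\bar{\mathbf B}$ are the triangular QR factors of $\mathbf U^{(1)}$ and $\mathbf U^{(2)-T}$. The distances in (6.2) may thus be computed from the columns of these two matrices. Each summand lies in $[0,\log\kappa_n]$, with $n=1$ or $2$, respectively. This proves (a).

For (b), let $d=\lfloor\sqrt R\rfloor$. A chain has at most $\sqrt R$ steps longer than $d$, and these contribute at most $\sqrt R\log\kappa_n$. The other steps contribute at most

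$$\sum_j\log\big(s_{\max(j-d,1),\,j}/m_{jj}\big).$$

Fix one column and the relative order of the others. Let $g(p)$ be the logarithm of its distance to the span of the first $p-1$ others. Then $g$ is nonincreasing and $g(1)-g(R)\le\log\kappa_n$. The position $j$ of the fixed column is uniform on $\{1,\dots,R\}$, and its summand is $g(\max(j-d,1))-g(j)$. Each decrement of $g$ is counted for at most $d$ values of $j$, so this summand has mean at most $(d/R)\log\kappa_n$. Summing over the columns and over $n$ proves (b).

For (c), use a two-matrix form of column pivoting [2]. At position $p$, choose the remaining term that maximizes the product of its two distances. Let $c_p=a_{pp}\bar b_{pp}$, and let $s_{pj}$ and $\bar s_{pj}$ be the distances for $\mathbf A$ and $\bar{\mathbf B}$. For $p<j$,

$$\log\frac{s_{pj}}{a_{jj}}+\log\frac{\bar s_{pj}}{\bar b_{jj}}\le\log c_p-\log c_j.$$

Both terms on the left are nonnegative, and along any chain the right side telescopes to at most $\ell$. Hence $w(\mathbf A)\le\ell$ and $w(\bar{\mathbf B})\le\ell$. □

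For fixed $R$ and $\kappa\to\infty$, the exponent of $\kappa$ in $\Gamma_\rho$ is thus at most $R+3$ for the worst ordering, $2\sqrt R+3$ on average, and $5$ for the best ordering. By Theorem 6.1, the first two orders of magnitude are attained for even $R=K$. The ordering in (c) uses the unknown factors, so we claim only its existence.

## 7. A stable estimation of the canonical components.

Step 2 fixes each pair of unknowns without regard to the later equations in which it appears. This can be avoided, because the equations are linear in $\mathbf W=\mathbf R'^{-1}$ and $\mathbf R''$. Replace step 2 by

$$\min\ \|\mathbf W\operatorname{upp}(\mathcal S)-\operatorname{diag}(\mathcal S)\,\mathbf R''\|\tag{7.1}$$

over unit upper triangular $\mathbf W,\mathbf R''$. This is one linear least-squares problem per row. It costs $O(KR^4)$ operations in total, against $O(KR^3)$ for step 2.

THEOREM 7.1. *Assume (i)–(iii). With (7.1) in place of step 2, $\Gamma_\rho\le(1+\kappa)^3$ for every ordering.*

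*Proof.* Define $\mathcal T$ as in the proof of Theorem 3.2, and split it into strictly lower, diagonal, and strictly upper parts $\mathcal T_-,\mathcal T_0,\mathcal T_u$. As before, $\sigma\|\mathcal T_-\|\le\|\mathcal E\|$. The diagonal of $\mathcal E-\mathsf F\mathcal T$ still vanishes. Hence $a_{ii}b_{ii}T_{ii}=(\mathcal E-\mathsf F\mathcal T_-)_{ii}$, and $\sigma\|\mathcal T_0\|\le(1+\kappa)\|\mathcal E\|$.

The rows of (7.1) decouple, so we may divide row $i$ by $a_{ii}$. The variation of its residual is then

$$\mathbf A^{-1}\operatorname{upp}(\mathcal E-\mathsf F\mathcal T_--\mathsf F\mathcal T_0)-\mathcal T_u\mathbf B.$$

Varying the unknowns leaves $\mathcal T_-$ and $\mathcal T_0$ fixed, and moves $\mathcal T_u$ bijectively over the strictly upper part of $\mathbb T$. The solution is therefore unique and smooth, and $\mathcal T_u\mathbf B$ is an orthogonal projection of the first term. It follows that $\sigma\|\mathcal T_u\|\le(1+\kappa)^2\|\mathcal E\|$. Step 3 acts as before, and so

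$$\Gamma_\rho\le1+\kappa\big(1+(1+\kappa)+(1+\kappa)^2\big)=(1+\kappa)^3.\qquad\square$$

## 8. Conclusion.

For three or more slices, the direct part of the SGSD method of [4] admits no first-order error bound that is polynomial in the rank and the condition numbers. For nearly orthogonal factors, we have determined its worst-case exponential rate up to a constant factor and located the onset of instability at $\log\kappa\,\log R=\pi^2/2$. Global optimization of the SGSD does not remove the effect. For large $\kappa$, a random ordering does not remove it either. The cause is the entrywise back substitution, and solving a row at a time eliminates the dependence on $R$.

These are worst-case results over tensors. They do not address random factor matrices, or whether a final nonlinear iteration recovers from the resulting starting point. The optimal constant in the exponential rate remains open, as does the existence of an ordering with amplification polynomial in both $R$ and $\kappa$.
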